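# A short proof of the Kogut–Manzo–Nechay existence theorem for vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kogut, Manzo and Nechay that a $\Lambda_\tau$-lower semicontinuous mapping on a non-empty compact set has a $\Lambda_\tau$-efficient solution, and of its weak version in reflexive spaces. With the definitions as published, the proof covers both the strong and the weak topology of the objective space, and any closed convex pointed cone. We also consider a narrower convention for the cluster point $-\infty$. Under it we prove the theorem for the strong topology and cones with the D-property, and show that neither restriction can be dropped.

## Introduction

This paper is concerned with the minimization of a mapping $F:X_\partial\to Y$, where $Y$ is a Banach space ordered by a closed convex pointed cone $\Lambda$ whose interior may be empty. Minimal points of compact sets, and of sets with various weaker properties, have long been known to exist (see, for example, [1, 4, 8]). Kogut, Manzo and Nechay [7] asked when $F$ attains a minimal point of the *closure* of its image. They introduced $\Lambda_\tau$-lower semicontinuity for this purpose. Their main result [7, Theorems 2 and 3] gives attainment on compact sets and, under the weak form of this property, on bounded weakly closed subsets of reflexive spaces.

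The proof in [7], the only one known to us, has two steps. The first uses the D-property of the cone to argue that decreasing sequences of values of $F$ are bounded below, and infers that the closure of the image has a minimal point. The second approximates that point by a sequence of values.

We keep the second step and dispense with the first. The reason is that divergence to $-\infty$ need not be ruled out: *a point at which $-\infty$ is a cluster value is already a solution*. If there is no such point, the closure of the image is compact, and so it has a minimal point. One argument then gives both theorems, with no monotone sequences and no D-property. It uses Zorn's lemma and, for weak topologies, the classical Eberlein–Šmulian theorem. No result of [7] is used.

The paper is organized as follows. Section 1 fixes the notation, and Section 2 states the problem. Section 3 recalls $\Lambda_\tau$-lower semicontinuity and proves the observation above. Section 4 proves the existence theorem with the definitions of [7] (Theorem 1). Since those definitions assign the cluster point $-\infty$ rather liberally, we also give an independent proof under a narrower convention, for the strong topology and cones with the D-property (Theorem 2). Two examples show that these restrictions are then needed.

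## 1 Preliminaries and notation

Let $X$ and $Y$ be real Banach spaces with topologies $\sigma$ and $\tau$, each of which is either strong ($s$) or weak ($w$). Let $\Lambda\subset Y$ be a closed convex pointed cone. Being convex, it is also weakly closed. We write $y\preceq z$ when $z-y\in\Lambda$, and we adjoin to $Y$ a smallest element $-\infty$. "Bounded below" always means having a lower bound in $Y$ for $\preceq$.

**Definition 1.** The *efficient infimum* $\operatorname{Inf}^{\Lambda,\tau}A$ of a set $A$ is the set of minimal elements of $\operatorname{cl}_\tau A$ if there are any, and is $\{-\infty\}$ otherwise.

In particular, $\operatorname{Inf}^{\Lambda,\tau}A=\{-\infty\}$ if $A$ is empty or contains $-\infty$.

For a sequence $\{y_k\}\subset Y$, let $L_0^\tau\{y_k\}$ be the set of limits in $Y$ of its $\tau$-convergent subsequences. The *cluster set* $L^\tau\{y_k\}$ is obtained from it by the following rule, stated in [7] after Remark 1.

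**(A)** The element $-\infty$ is adjoined when $\operatorname{Inf}^{\Lambda,\tau}L_0^\tau\{y_k\}=\{-\infty\}$.

By Definition 1, this rule gives
$$
-\infty\in L^\tau\{y_k\}\quad\text{if }\{y_k\}\text{ has no }\tau\text{-convergent subsequence}. \tag{1}
$$

We shall use one classical fact.

**Proposition 1.** *If every sequence in $A\subset Y$ has a subsequence that $\tau$-converges in $Y$, then $\operatorname{cl}_\tau A$ is $\tau$-compact, and each of its points is the $\tau$-limit of a sequence in $A$.*

For $\tau=s$ this is an elementary property of metric spaces. For $\tau=w$ it is the Eberlein–Šmulian theorem; see [9] for the first assertion and [3] for the second.

## 2 The vector optimization problem

Let $X_\partial\subset X$ be non-empty. The problem $\langle X_\partial,F,\Lambda\rangle$ is to minimize a mapping $F:X_\partial\to Y$ with respect to $\Lambda$. We put
$$
C=\operatorname{cl}_\tau F(X_\partial),\qquad E=\operatorname{Inf}^{\Lambda,\tau}F(X_\partial).
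$$

**Definition 2.** A point $x_0\in X_\partial$ is a *$\Lambda_\tau$-efficient solution* if $F(x_0)\in E$, that is, if $F(x_0)$ is minimal in $C$. The set of these points is denoted by $\operatorname{Sol}_\tau(X_\partial;F;\Lambda)$.

Theorems 2 and 3 of [7] concern, respectively, the following settings:

1. $X_\partial$ is strongly compact, and $\sigma=s$;
2. $X$ is reflexive, $X_\partial$ is bounded and weakly closed, and $\sigma=w$.

In both, $X_\partial$ is *sequentially $\sigma$-compact*: every sequence in it has a subsequence that $\sigma$-converges to a point of $X_\partial$. This is the only property of $X_\partial$ that we need.

## 3 $\Lambda_\tau$-lower semicontinuity

For $x_0\in X_\partial$, let $L(x_0)$ be the union of the sets $L^\tau\{F(x_k)\}$ over all sequences $\{x_k\}\subset X_\partial$ that $\sigma$-converge to $x_0$. The next definition combines Definitions 3, 10 and 11 of [7].

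**Definition 3.** The mapping $F$ is *$\Lambda_\tau$-lower semicontinuous* ($\Lambda_\tau$-lsc) with respect to $\sigma$ if, for every $x_0\in X_\partial$,
$$
F(x_0)\in
\begin{cases}
L(x_0)\cap E, & \text{if } L(x_0)\cap E\neq\emptyset,\\[2pt]
\operatorname{Inf}^{\Lambda,\tau}L(x_0), & \text{if } L(x_0)\cap E=\emptyset .
\end{cases}
\tag{2}
$$

**Remark 1.** For $\sigma=w$, such mappings are called weakly $\Lambda_\tau$-lower semicontinuous in [7]. That paper also extends $F$ by $+\infty$ outside $X_\partial$ and admits $+\infty$ as a cluster point. We omit this: since $F(x_0)\in L(x_0)$, adding $+\infty$ to $L(x_0)$ changes neither line of (2).

**Lemma 1.** *Let $F$ be $\Lambda_\tau$-lsc with respect to $\sigma$. If $L(x_0)$ contains an element of $E$, or contains $-\infty$, then $x_0\in\operatorname{Sol}_\tau(X_\partial;F;\Lambda)$.*

*Proof.* Suppose $L(x_0)\cap E=\emptyset$. Then $-\infty\in L(x_0)$, so the second line of (2) reads $F(x_0)\in\{-\infty\}$. This is impossible because $F(x_0)\in Y$. Hence the first line applies, and $F(x_0)\in E$. ∎

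The lemma does not depend on the rule by which $-\infty$ is adjoined. The following example shows that $-\infty$ can occur, and that decreasing sequences of values of $F$ need not be bounded below.

**Example 1.** Let $X_\partial=[0,1]$, $Y=\mathbb R^2$ and $\Lambda=\mathbb R^2_+$. Put $F(0)=(0,0)$ and $F(x)=(-1/x,\,1)$ for $x>0$. Then $E=\{F(0)\}$, so (2) holds at $0$. It also holds at each $x>0$, where $L(x)=\{F(x)\}$. Yet $F(1/k)=(-k,1)$ decreases without a lower bound. As Lemma 1 predicts, the limit of the points $1/k$ is a solution.

## 4 Existence of $\Lambda_\tau$-efficient solutions

The following statement contains Theorems 2 and 3 of [7].

**Theorem 1.** *Let $\Lambda$ be a closed convex pointed cone, let $\sigma,\tau\in\{s,w\}$, and let cluster sets be formed by the rule (A) of [7]. If $X_\partial$ is non-empty and sequentially $\sigma$-compact, and $F:X_\partial\to Y$ is $\Lambda_\tau$-lsc with respect to $\sigma$, then $\operatorname{Sol}_\tau(X_\partial;F;\Lambda)\ne\emptyset$.*

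*Proof.* Suppose first that some sequence $\{F(x_k)\}$ has no $\tau$-convergent subsequence. Passing to a subsequence, we may assume that $x_k\xrightarrow{\sigma}x_0\in X_\partial$. Then $-\infty\in L(x_0)$ by (1), and $x_0$ is a solution by Lemma 1.

Otherwise Proposition 1 applies to $F(X_\partial)$, so $C$ is $\tau$-compact. As $y$ runs through a chain in $C$, the sets $C\cap(y-\Lambda)$ are non-empty, $\tau$-closed and nested. They therefore have a common point, which is a lower bound of the chain. By Zorn's lemma, $C$ has a minimal element $\xi$. By Proposition 1, $F(x_k)\xrightarrow{\tau}\xi$ for some sequence $\{x_k\}\subset X_\partial$, and we may again assume that $x_k\xrightarrow{\sigma}x_0\in X_\partial$. Then $\xi\in L(x_0)\cap E$, and $x_0$ is a solution by Lemma 1. ∎

The Zorn argument is the standard one for minimal points of compact sets (cf. [1]), and the final approximation is the second step of the proof in [7].

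The published theorem is now proved. The rest of the paper examines how much it depends on rule (A).

**Remark 2.** Some sequences without convergent subsequences must receive the cluster point $-\infty$. Otherwise the scalar function on $[0,1]$ given by $F(0)=0$ and $F(x)=-1/x$ for $x>0$ would satisfy (2) without having a minimum. However, rule (A) as written assigns $-\infty$ even to the real sequence $y_k=k$, which may be more than was intended. A natural narrower rule is the following.

**(B)** The element $-\infty$ is adjoined when $\operatorname{Inf}^{\Lambda,\tau}L_0^\tau\{y_k\}=\{-\infty\}$ and $\{y_k\}$ is not bounded below.

For $Y=\mathbb R$ and $\Lambda=\mathbb R_+$, this rule gives $-\infty\in L(x_0)$ exactly when $F(x_k)\to-\infty$ along some sequence $x_k\xrightarrow{\sigma}x_0$.

Under (B) we need the *D-property* assumed in [7]: every non-increasing sequence in $Y$ that is bounded below is $\tau$-convergent. Lemma 1 then yields a solution from a single sequence. We choose that sequence by the almost-longest-step device familiar from the ordering principles of [2, 5].

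**Theorem 2.** *Let $\tau=s$, let the closed convex pointed cone $\Lambda$ have the D-property, and let cluster sets be formed by rule (B). If $X_\partial$ is non-empty and sequentially $\sigma$-compact, and $F$ is $\Lambda_s$-lsc with respect to $\sigma$, then $\operatorname{Sol}_s(X_\partial;F;\Lambda)\neq\emptyset$.*

*Proof.* Starting from any $z_1\in C$, choose $z_{k+1}\in C$ with $z_{k+1}\preceq z_k$ and $\|z_{k+1}-z_k\|\ge r_k/2$, where
$$
r_k=\sup\{\min(1,\|z-z_k\|): z\in C,\ z\preceq z_k\}.
$$
Take $x_k\in X_\partial$ with $\varepsilon_k:=F(x_k)-z_k\to0$. Let $x_0\in X_\partial$ be the $\sigma$-limit of a subsequence of $\{x_k\}$.

Suppose $\{z_k\}$ is bounded below. Then it converges to some $\xi\in C$, so $r_k\to0$ and $\xi\preceq z_k$ for all $k$. Any $z\in C$ with $z\preceq\xi$ satisfies $\min(1,\|z-z_k\|)\le r_k\to0$, and hence equals $\xi$. Thus $\xi\in L(x_0)\cap E$.

Suppose $\{z_k\}$ is not bounded below. We have $F(x_k)\preceq z_j+\varepsilon_k$ for $k\ge j$. Letting $k\to\infty$ with $j$ fixed shows that any limit or lower bound of a subsequence of $\{F(x_k)\}$ would be a lower bound of $\{z_j\}$. So no subsequence of $\{F(x_k)\}$ converges or is bounded below, and (B) gives $-\infty\in L(x_0)$.

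In either case $x_0$ is a solution by Lemma 1. ∎

The same proof works for any rule that adjoins $-\infty$ at least to those sequences of which no subsequence converges or is bounded below.

Finally, we show that neither additional assumption of Theorem 2 can be dropped. In both examples below, $X_\partial=\{0\}\cup\{1/n:n\ge1\}\subset\mathbb R$, the values of $F$ lie in $\Lambda$, and $\{F(1/n)\}$ has no $\tau$-convergent subsequence. Under (B) we then have $L(x)=\{F(x)\}$ for every $x\in X_\partial$, so $F$ is $\Lambda_\tau$-lsc.

**Example 2.** Let $\tau=w$ and $Y=\ell^2$ with its positive cone. This cone has the D-property for both topologies, by dominated convergence. With $e_n$ the unit vectors, put $F(0)=e_1$ and $F(1/n)=\sqrt n\,e_n$. Every subsequence of $\{F(1/n)\}$ is unbounded in norm, so none converges weakly.

It is well known that $0$ nevertheless lies in the weak closure of this sequence (see [6]). Otherwise there would be $u_1,\dots,u_m\in\ell^2$ and $\delta>0$ with $\sum_i\langle u_i,e_n\rangle^2\ge\delta/n$ for all $n$, and summing over $n$ gives a contradiction. Since $0\in C\subset\Lambda$, we have $E=\{0\}$. This value is not attained, so $\operatorname{Sol}_w(X_\partial;F;\Lambda)=\emptyset$.

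**Example 3.** Let $\tau=s$ and $Y=\ell^\infty$ with its positive cone. Put $F(0)=(1,1,\dots)$, and let $F(1/n)$ consist of $n$ zeros followed by ones. These vectors form a strictly decreasing sequence with mutual distances $1$. Hence the D-property fails, and the image of $F$ is closed and has no minimal element. Thus $\operatorname{Sol}_s(X_\partial;F;\Lambda)=\emptyset$.
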